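# A Short Proof of Existence and Convergence for a System of Set-Valued Variational Inclusions with $H(\cdot,\cdot)$-Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system of set-valued variational inclusions studied by Junlouchai and Plubtieng in $q$-uniformly smooth Banach spaces. Under their accretivity, Lipschitz and contraction assumptions, and their smallness condition on the constants, we derive both the existence of a solution and the strong convergence of their iterative scheme from one telescoping inequality. The proof is self-contained and uses no fixed point theorem. It requires only that the relaxation parameters $\sigma_n\in[0,1]$ satisfy $\sum(1-\sigma_n)=\infty$, in place of $\limsup\sigma_n<1$.

## 1. Introduction

A standard way to solve a variational inclusion is to rewrite it as a fixed point equation by means of a resolvent and then to iterate. In 1994, Hassouni and Moudafi [1] gave a perturbed algorithm of this kind. In 2008, Verma [2] treated set-valued inclusions with $(A,\eta)$-monotone mappings in Hilbert spaces. In the same year, Zou and Huang [3] introduced $H(\cdot,\cdot)$-accretive operators in Banach spaces, which they later applied to systems [4]. For recent work on related systems, see Balooee, Chang and Tang [5].

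In 2012, Junlouchai and Plubtieng [6] considered $N$ inclusions with $H(\cdot,\cdot)$-accretive operators, coupled through set-valued contractions. Their main results are an existence theorem [6, Theorem 3.3] and a convergence theorem for a relaxed resolvent iteration [6, Theorem 3.4]. For the first they apply the contraction principle to a mapping built from selections. For the second they compare consecutive steps of the iteration in a second chain of estimates and apply a lemma on real sequences. We know of no other published proof of these theorems.

In this paper, we prove both results at once, under the hypotheses of [6, Theorem 3.3]. We follow the *residual*, the distance from an iterate to the point that an unrelaxed resolvent step would give. In the maximum norm, each step from some index on lowers the residual by at least a fixed multiple of the step length. The iterates therefore travel a finite distance, and their limit is a solution. No separate existence argument, global selection or sequence lemma is needed.

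The ingredients have earlier sources. Lemma 3.1 condenses the resolvent estimate of [3] and the computation in [6, (3.12)–(3.19)], and we prove it in full. The selection rule in the algorithm and the final closedness argument come from Nadler [7]. Comparing consecutive residuals of a Mann iteration is familiar for nonexpansive mappings from Ishikawa [8] and Goebel and Kirk [9]. The telescoping inequality has the form used by Caristi [10]; see Feng and Liu [11] for set-valued mappings. Our contribution is to combine these ideas so that they replace both arguments of [6].

## 2. Preliminaries

Throughout, $q>1$ and $X$ is a real $q$-uniformly smooth Banach space, that is, its modulus of smoothness is $O(t^q)$. The duality mapping $J_q:X\to X^*$ is then single-valued, and it is characterized by

$$\langle x,J_q(x)\rangle=\|x\|^q,\qquad \|J_q(x)\|=\|x\|^{q-1}. \tag{2.1}$$

We call $c>0$ a *smoothness constant* of $X$ if

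$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+c\|y\|^q,\qquad \forall x,y\in X. \tag{2.2}$$

Xu [12] proved that every $q$-uniformly smooth space has such a constant. These constants appear in the hypothesis of the theorem, so we use only their defining inequality.

Let $C(X)$ be the family of nonempty closed subsets of $X$. For $V,W\in C(X)$, put

$$D(V,W)=\max\Big\{\sup_{v\in V}\operatorname{dist}(v,W),\ \sup_{w\in W}\operatorname{dist}(w,V)\Big\}\in[0,\infty].$$

**Definition 2.1.** Let $A,B:X\to X$ and $H,S:X\times X\to X$, and put $h(x)=H(Ax,Bx)$. Each inequality below is required for all $x,y,u\in X$.

(i) $H$ is *$\alpha$-strongly accretive with respect to $A$* if
$$\langle H(Ax,u)-H(Ay,u),J_q(x-y)\rangle\ge\alpha\|x-y\|^q.$$

(ii) $H$ is *$\beta$-relaxed accretive with respect to $B$* if
$$\langle H(u,Bx)-H(u,By),J_q(x-y)\rangle\ge-\beta\|x-y\|^q.$$

(iii) $H$ is *$r$-Lipschitz with respect to $A$* and *$t$-Lipschitz with respect to $B$* if
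$$\|H(Ax,u)-H(Ay,u)\|\le r\|x-y\|,\qquad \|H(u,Bx)-H(u,By)\|\le t\|x-y\|.$$

(iv) $S$ is *$s$-strongly accretive with respect to $H(A,B)$* if
$$\langle S(x,u)-S(y,u),J_q(h(x)-h(y))\rangle\ge s\|x-y\|^q.$$

In [6, (2.9)], the Lipschitz condition is misprinted with $\|x-y\|^q$ on the right. Condition (iii) is the form used in [6, (3.14)].

**Definition 2.2.** A mapping $M:X\to2^X$ is *accretive* if $\langle v-w,J_q(x-y)\rangle\ge0$ whenever $v\in M(x)$ and $w\in M(y)$. It is *$H(\cdot,\cdot)$-accretive with respect to $A$ and $B$* if, in addition, $(h+\lambda M)(X)=X$ for every $\lambda>0$.

## 3. Main Result

For $i=1,\dots,N$, let $A_i,B_i:X\to X$, $H_i,S_i:X\times X\to X$, $M_i:X\to2^X$ and $U_i:X\to C(X)$. Put $h_i(x)=H_i(A_ix,B_ix)$ and $\pi(i)=N+1-i$. We write points of $X^N$ as $x=(x^1,\dots,x^N)$ and use the complete norm

$$\|x\|=\max_i\|x^i\|.$$

The problem of [6] is to find $a,u\in X^N$ such that

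$$u^i\in U_i(a^{\pi(i)}),\qquad 0\in S_i(a^i,u^i)+M_i(a^i),\qquad i=1,\dots,N. \tag{3.1}$$

As in [6], we assume the following for every $i$.

- **(A1)** $H_i$ is $\alpha_i$-strongly accretive with respect to $A_i$ and $\beta_i$-relaxed accretive with respect to $B_i$, where $\alpha_i>\beta_i$.
- **(A2)** $M_i$ is $H_i(\cdot,\cdot)$-accretive with respect to $A_i$ and $B_i$. It may be set-valued.
- **(A3)** $D(U_i(x),U_i(y))\le L_i\|x-y\|$ for all $x,y\in X$, where $0\le L_i<1$.
- **(A4)** $H_i$ is $r_i$-Lipschitz with respect to $A_i$ and $t_i$-Lipschitz with respect to $B_i$.
- **(A5)** $S_i$ is $l_i$-Lipschitz in its first variable and $m_i$-Lipschitz in its second.
- **(A6)** $S_i$ is $s_i$-strongly accretive with respect to $H_i(A_i,B_i)$.

The smallness condition [6, (3.10)] asks that, for some $\lambda_i>0$ and smoothness constants $c_{q,i}$,

$$\theta:=\max_i\frac{\kappa_i+\lambda_im_i}{\alpha_i-\beta_i}<1,\qquad\text{where}\quad \kappa_i=\sqrt[q]{(r_i+t_i)^q-q\lambda_is_i+c_{q,i}\lambda_i^ql_i^q}. \tag{3.2}$$

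**Lemma 3.1.** *Assume* (A1)–(A6) *and* (3.2). *For all $x,u\in X^N$, there is exactly one point $y=F(x,u)\in X^N$ such that*

$$h_i(x^i)-\lambda_iS_i(x^i,u^i)\in h_i(y^i)+\lambda_iM_i(y^i),\qquad i=1,\dots,N. \tag{3.3}$$

*Moreover, for all $x,u,x',u'\in X^N$,*

$$\|F(x,u)-F(x',u')\|\le\theta\max\{\|x-x'\|,\|u-u'\|\}. \tag{3.4}$$

*Proof.* We work in one coordinate and omit $i$. A point $y$ exists by (A2). Let $y,y'$ satisfy (3.3) for the data $(x,u),(x',u')$, and call the two left-hand sides $z,z'$. Then

$$(\alpha-\beta)\|y-y'\|^q\le\langle h(y)-h(y'),J_q(y-y')\rangle\le\langle z-z',J_q(y-y')\rangle\le\|z-z'\|\,\|y-y'\|^{q-1}.$$

The first inequality follows from (A1) on adding and subtracting $H(Ay',By)$. The second holds because $M$ is accretive, $z-h(y)\in\lambda M(y)$ and $z'-h(y')\in\lambda M(y')$. The third follows from (2.1).

By (A4), $h$ is $(r+t)$-Lipschitz. Hence (2.2), (A6) and (A5) give

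$$\big\|h(x)-h(x')-\lambda\big(S(x,u)-S(x',u)\big)\big\|^q\le\big((r+t)^q-q\lambda s+c_q\lambda^ql^q\big)\|x-x'\|^q.$$

Since $\|S(x',u)-S(x',u')\|\le m\|u-u'\|$, the two displays yield

$$(\alpha-\beta)\|y-y'\|\le\|z-z'\|\le\kappa\|x-x'\|+\lambda m\|u-u'\|.$$

Equal data give $y=y'$. Dividing by $\alpha-\beta$ and taking the maximum over the coordinates gives (3.4). □

The $i$th coordinate of $F(x,u)$ is the resolvent $(h_i+\lambda_iM_i)^{-1}$ applied to the left-hand side of (3.3). Thus [6, Algorithm 3.2] takes the following form.

**Algorithm 3.2.** Let $\sigma_n\in[0,1]$. Start from any $a_0,u_0\in X^N$ with $u_0^i\in U_i(a_0^{\pi(i)})$ for all $i$. For $n\ge0$, set

$$a_{n+1}=\sigma_na_n+(1-\sigma_n)F(a_n,u_n), \tag{3.5}$$

and, for each $i$, choose $u_{n+1}^i\in U_i(a_{n+1}^{\pi(i)})$ with

$$\|u_{n+1}^i-u_n^i\|\le\Big(1+\frac1{n+1}\Big)D\Big(U_i(a_{n+1}^{\pi(i)}),U_i(a_n^{\pi(i)})\Big). \tag{3.6}$$

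This choice is always possible. The Hausdorff distance in (3.6) is finite by (A3). If it is positive, the right-hand side exceeds $\operatorname{dist}(u_n^i,U_i(a_{n+1}^{\pi(i)}))$. If it is zero, the two closed sets coincide and we take $u_{n+1}^i=u_n^i$.

**Theorem 3.3.** *Let $X$ be a real $q$-uniformly smooth Banach space, and assume* (A1)–(A6) *and* (3.2).

(i) *Problem* (3.1) *has a solution.*

(ii) *If $\sum_n(1-\sigma_n)=\infty$, in particular if $\limsup_n\sigma_n<1$, then every sequence $(a_n,u_n)$ generated by Algorithm 3.2 converges strongly to a solution of* (3.1).

*Proof.* The algorithm can always be run, for instance with $\sigma_n=1/2$, so it suffices to prove (ii). Put

$$y_n=F(a_n,u_n),\qquad e_n=\|y_n-a_n\|,\qquad d_n=\|a_{n+1}-a_n\|=(1-\sigma_n)e_n.$$

Choose $n_0$ such that $\big(1+\frac1{n_0+1}\big)L_i\le1$ for all $i$, and let $n\ge n_0$. By (3.6) and (A3), $\|u_{n+1}-u_n\|\le d_n$. Hence $\|y_{n+1}-y_n\|\le\theta d_n$ by (3.4). Since $a_{n+1}$ lies on the segment from $a_n$ to $y_n$, we have $\|y_n-a_{n+1}\|=e_n-d_n$. The triangle inequality now gives $e_{n+1}\le\theta d_n+e_n-d_n$, that is,

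$$(1-\theta)\,d_n\le e_n-e_{n+1}. \tag{3.7}$$

Summing shows that $\sum d_n<\infty$. For $n\ge n_0$, the number $d_n$ bounds the steps of both $(a_n)$ and $(u_n)$. These sequences are therefore Cauchy and have limits $a$ and $u$.

By (3.4), $e_n\to\|F(a,u)-a\|$. This limit is zero, because $\sum(1-\sigma_n)e_n=\sum d_n$ converges while $\sum(1-\sigma_n)$ diverges. So (3.3) holds with $x=y=a$. Cancelling $h_i(a^i)$ and dividing by $\lambda_i$ gives $0\in S_i(a^i,u^i)+M_i(a^i)$. Finally, by (A3),

$$\operatorname{dist}\big(u^i,U_i(a^{\pi(i)})\big)\le\|u-u_n\|+L_i\|a_n-a\|\longrightarrow0,$$

and $U_i(a^{\pi(i)})$ is closed, so it contains $u^i$. □

Parts (i) and (ii) give Theorems 3.3 and 3.4 of [6]. Taking $N=2$ and $N=1$ covers the special problems [6, (3.2)] and [6, (3.3)]. Inequality (3.7) also provides an error bound.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3*(ii), *let $(a,u)$ be the limit, and let $e_n$ and $n_0$ be as in the proof. For $n\ge n_0$,*

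$$\max\{\|a_n-a\|,\|u_n-u\|\}\le\frac{e_n}{1-\theta}\le\frac{e_{n_0}}{1-\theta}\prod_{k=n_0}^{n-1}\big(1-(1-\theta)(1-\sigma_k)\big).$$

*In particular, the convergence is geometric if $\limsup_n\sigma_n<1$.*

*Proof.* Both distances are at most $\sum_{k\ge n}d_k$, which is at most $e_n/(1-\theta)$ by (3.7). Substituting $d_k=(1-\sigma_k)e_k$ in (3.7) and iterating gives the second inequality. □

**Remark 3.5.** The statement of [6, Theorem 3.4] does not repeat the smallness condition, although its proof uses it. The condition cannot be omitted. Take $X=\mathbb R$, $q=2$, $N=1$, $A=B=I$ and

$$H(x,y)=x,\qquad M(x)=\{0\},\qquad U(x)=\{2x/3\},\qquad S(x,u)=x-\tfrac32u+1.$$

Then (A1)–(A6) hold with $\alpha=r=l=s=1$, $\beta=t=1/100$, $m=3/2$ and $L=2/3$, but (3.1) reduces to $0=1$.

The same example shows that $c_{q,i}$ must be a smoothness constant, as it is in [6, (3.13)]. With $\lambda=1/2$ and the value $c_q=1/100$, which violates (2.2), one would have $\kappa+\lambda m<0.91<\alpha-\beta$.

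**Remark 3.6.** The proof above avoids three steps of [6] that are not justified as written.

1. Estimate [6, (3.21)] treats arbitrary selections of $U_i$ as $L_i$-Lipschitz, which (A3) does not imply. We select only along the iteration.
2. The sum norm used there produces a contraction constant that mixes the data of the indices $i$ and $\pi(i)$, whereas (3.2) controls each index separately. The maximum norm produces exactly $\theta$.
3. Estimate [6, (3.23)] expands both $a_{n+1}$ and $a_n$ with the parameter $\sigma_n$, although $a_n$ is defined with $\sigma_{n-1}$. Inequality (3.7) involves only one step, so no relation between consecutive parameters is needed.
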